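\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}_N}
\newcommand{\Z}{\mathbb{Z}_N}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\tz}{\theta_0}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\Err}{\mathrm{Err}_N}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\cip}{\xrightarrow{p}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{A sharp cost bound for correlated pseudo-marginal random walks started from fresh latent variables in stable L\'evy driven SDEs}
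\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Markov chain Monte Carlo for a stochastic differential equation driven by a symmetric $\beta$-stable process, $1<\beta<2$, and observed $N$ times on a fixed interval. The stable quasi-likelihood is estimated with $K$ positive stable variances per increment. We work under regularity and identifiability conditions, and our lower bounds assume that the scale coefficient has a free multiplicative parameter. We show that the simulated posterior and the quasi-posterior merge in total variation if and only if $K/N^{1-\beta/4}\to\infty$. We then consider correlated pseudo-marginal samplers that use a Gaussian random walk at the posterior scale, draw the initial latent variables from their sampling law, and refresh them by arbitrary kernels preserving that law. Some such sampler approximates the rescaled quasi-posterior in quadratic Wasserstein distance if and only if the budget for $NKM$, where $M$ is the number of iterations, is of larger order than $N^{2-\beta/4}$. With this initialization, the correlated sampler suggested by Jasra, Kamatani and Masuda is not locally consistent for any tuning.
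\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) driven by a stable process are standard models for data with frequent jumps and heavy tails. Their likelihood is intractable, and even the stable quasi-likelihood \cite{Mas} involves a density with no closed form. Jasra, Kamatani and Masuda \cite{JKM} dealt with this by writing the stable law as a normal variance mixture. They proved a Bernstein--von Mises theorem for the quasi-posterior. They also proved that a Metropolis-within-Gibbs sampler is locally consistent in the sense of \cite{Kam}, so that the number of iterations it needs does not grow with the sample size $N$.

That sampler draws each latent variance from its conditional law by rejection. To avoid this step, \cite[Section 2.2.2]{JKM} suggests a correlated pseudo-marginal variant, in which the variances follow an autoregression that preserves their unconditional law. The variant is not analysed there. We ask how far the two theorems of \cite{JKM} extend to it, and to its improvements with $K$ variances per increment and other refreshment rules.

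General theory points to $K$ of order about $\sqrt N$. For regular models, maximum simulated likelihood is efficient when $K/\sqrt N\to\infty$ \cite{GM,Lee}. The pseudo-marginal method \cite{AR} is tuned with $K$ proportional to $N$ \cite{SDDP}, and the analysis of its correlated version in \cite{DDP} suggests $K$ of order $\sqrt N$, that is, a cost $N^{3/2}$ per iteration. Under idealized assumptions, \cite{TKQV} obtains about $N^{7/6}$ with randomized quasi-Monte Carlo. Sherlock \cite{She} shows that correlation can restore a finite asymptotic variance when the weights have heavy tails. These Markov chain results concern stationary chains. Moreover, the limit theorems of \cite{DDP,SDDP} require the variance of the normalized importance weights to be integrable over the data, which fails for the stable mixture. Lower bounds for Metropolis chains from a cold start have been derived from rejection probabilities \cite{BJ} and from free energy barriers \cite{BMNW}. We need a bound that concerns the parameter alone and holds for all refreshment kernels.

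Throughout, $1<\beta<2$, the model is smooth and identifiable, and the log-prior is Lipschitz. The negative results also assume a free multiplicative scale parameter. Our contributions are the following.
\begin{itemize}
\item The Bernstein--von Mises limit of \cite{JKM} holds for the simulated quasi-likelihood exactly when $K/N^{1-\beta/4}\to\infty$. Stratifying the draws does not change this threshold.
\item We consider samplers with the random walk proposal of \cite{JKM}, whose latent variables are initialized from their sampling law and refreshed by kernels preserving it. The kernels may be non-reversible and may depend on the data. If $K=o(N^{1-\beta/4})$, none of these samplers is locally consistent.
\item If $K=o((N/M)^{1-\beta/4})$, none of them approximates the rescaled quasi-posterior in quadratic Wasserstein distance with $M$ iterations. It follows that a budget for the cost $NKM$ suffices for this class if and only if it is of larger order than $N^{2-\beta/4}$. This exponent exceeds $3/2$ for every $\beta<2$.
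\end{itemize}

The exponent comes from the largest jumps. The largest standardized increment has order $N^{1/\beta}$, while the largest of its $K$ variances has order $K^{2/\beta}$. The simulated density therefore treats this increment as a Gaussian outlier, which adds $(N/K)^{2/\beta}$ to a score of natural size $\sqrt N$. The main work is to show that accepting and rejecting refreshments cannot remove this error more cheaply than increasing $K$.

Section \ref{sec:model} describes the model and the samplers and gives the Bernstein--von Mises theorem. Section \ref{sec:mcmc} states the results on the samplers. Section \ref{sec:ex} gives examples and discusses the scope of the lower bound. The proofs are in the appendices.

\section{Model, simulated likelihood and algorithm}\label{sec:model}

\subsection{Setup}

Let $X$ solve
\[
\dif X_t=a(X_t,\alpha)\dif t+c(X_{t-},\gamma)\dif J_t,\qquad 0\le t\le T,
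\]
where $J$ is a L\'evy process independent of $X_0$, with $\E e^{iuJ_1}=e^{-|u|^\beta}$ and known $\beta\in(1,2)$. The density of $J_1$ is $\phi_\beta$. (For $\beta=1$ it is explicit and no simulation is needed.) The parameter $\theta=(\alpha,\gamma)$ lies in a product $\Theta=\Theta_\alpha\times\Theta_\gamma\subset\R^p$ of bounded convex domains, and its true value is $\tz=(\alpha_0,\gamma_0)\in\Theta$. We observe $X_{nh}$, $0\le n\le N$, where $h=T/N$ and $T$ is fixed.

Put $a_{n-1}(\alpha)=a(X_{(n-1)h},\alpha)$, define $c_{n-1}(\gamma)$ likewise, and let
\[
\ep_n(\theta)=\frac{X_{nh}-X_{(n-1)h}-ha_{n-1}(\alpha)}{h^{1/\beta}c_{n-1}(\gamma)},\qquad \ep_n=\ep_n(\tz).
\]
The rate matrix $D_N$ is diagonal, with entries $\sqrt Nh^{1-1/\beta}$ for $\alpha$ and $\sqrt N$ for $\gamma$. We write $\theta_u=\tz+D_N^{-1}u$ for $u\in\U=D_N(\Theta-\tz)$. Square brackets denote the evaluation of linear and bilinear forms. The random information matrix is
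\[
I=\mathrm{diag}\left(\frac{C_\alpha}{T}\int_0^T\frac{\{\p_\alpha a(X_t,\alpha_0)\}^{\otimes2}}{c(X_t,\gamma_0)^2}\dif t,\ \frac{C_\gamma}{T}\int_0^T\{\p_\gamma\log c(X_t,\gamma_0)\}^{\otimes2}\dif t\right),
\]
where $C_\alpha$ and $C_\gamma$ are the Fisher informations of $\phi_\beta$ for location and log-scale.

\begin{assumption}[Regularity]\label{A1}
The functions $a(\cdot,\alpha_0)$ and $c(\cdot,\gamma_0)$ are Lipschitz, and $c>0$. For $k\le3$ and $l\le2$, the functions $\p_\alpha^k\p_x^la$, $\p_\gamma^k\p_x^lc$ and $1/c$ are continuous on $\R\times\overline\Theta$ and of polynomial growth in $x$, uniformly in $\theta$.
\end{assumption}

\begin{assumption}[Identifiability]\label{A2}
Almost surely, $I$ is positive definite, and $\tz$ is the only $\theta\in\overline\Theta$ with $a(X_t,\alpha)=a(X_t,\alpha_0)$ and $c(X_t,\gamma)=c(X_t,\gamma_0)$ for almost every $t\le T$.
\end{assumption}

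\begin{assumption}[Prior]\label{A3}
The prior has a density $\pi$ whose logarithm is Lipschitz on $\Theta$.
\end{assumption}

These are versions of the conditions in \cite{JKM}, with identifiability stated path by path and a smoother prior. The next condition is used only for negative results.

\begin{assumption}[Free scale]\label{A4}
There is $\ee=(0,\ee_\gamma)\in\R^p$ such that $\p_\gamma\log c(x,\gamma_0)[\ee_\gamma]=1$ for all $x$.
\end{assumption}

For example, $c(x,\gamma)=\exp(\gamma_1+\gamma_2\cos x)$ satisfies it with $\ee_\gamma=(1,0)$.

\subsection{Posteriors and Markov chain Monte Carlo}

\subsubsection{Simulated quasi-posterior}

The quasi-likelihood is $\mathbb L_N(\theta)=\prod_{n=1}^N\phi_\beta(\ep_n(\theta))/c_{n-1}(\gamma)$. The rescaled quasi-posterior $\bar\Pi_N$ has density proportional to $\mathbb L_N(\theta_u)\pi(\theta_u)$ on $\U$.

Let $\varphi(x;v)$ be the $N(0,v)$ density and $F_\beta$ the positive stable law with Laplace transform $\exp\{-(2t)^{\beta/2}\}$. Then $\phi_\beta(x)=\int\varphi(x;v)F_\beta(\dif v)$. Fix integers $K=K_N\ge1$ and take independent uniform variables $\upsilon_{n,k}$ on $(0,1)$. We allow either of two designs for the array $V=(V_{n,k})_{n\le N,\,k\le K}$:
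\[
V_{n,k}=F_\beta^{-1}(\upsilon_{n,k})\quad\text{(independent)},\qquad
V_{n,k}=F_\beta^{-1}\Big(\frac{k-\upsilon_{n,k}}K\Big)\quad\text{(stratified)}.
\]
Let $\mu_N$ be the law of $V$. An unbiased estimate of $\mathbb L_N(\theta)$ is
\[
\hat{\mathbb L}_N(\theta|V)=\prod_{n=1}^N\frac{\hat\phi_n(\ep_n(\theta))}{c_{n-1}(\gamma)},\qquad
\hat\phi_n(x)=\frac1K\sum_{k=1}^K\varphi(x;V_{n,k}).
\]
Set $\hat p_N(u|V)=\hat{\mathbb L}_N(\theta_u|V)\pi(\theta_u)$ on $\U$, and zero elsewhere. The simulated posterior $\hat\Pi_N$ has density proportional to $\hat p_N(\cdot|V)$, where $V\sim\mu_N$ is independent of $X$.

\subsubsection{The class of samplers}

Let $R_1,R_2,\dots$ be Markov kernels on arrays such that
\begin{equation}\label{inv}
\mu_NR_m=\mu_N\qquad(m\ge1).
\end{equation}
They may depend on $N$ and on the data, but not on the parameter values visited. Let $\Sigma$ be a fixed positive definite matrix. Algorithm \ref{alg} is written in the rescaled parameter.

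\begin{algorithm}[ht]
\caption{Correlated pseudo-marginal random walk}\label{alg}
\begin{algorithmic}
\State Choose $u_0\in\U$. Draw $V^{(0)}\sim\mu_N$ independently of $(X,u_0)$.
\For{$m=1,\dots,M-1$}
\State Independently draw $W_m\sim N_p(0,\Sigma)$, $U_m\sim\mathrm{Unif}(0,1)$, $\tilde V^{(m)}\sim R_m(V^{(m-1)},\cdot)$.
\If{$U_m\le\hat p_N(u_{m-1}+W_m|\tilde V^{(m)})/\hat p_N(u_{m-1}|V^{(m-1)})$}
\State $(u_m,V^{(m)})\gets(u_{m-1}+W_m,\tilde V^{(m)})$
\Else
\State $(u_m,V^{(m)})\gets(u_{m-1},V^{(m-1)})$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If the kernels are $\mu_N$-reversible, the chain has an invariant law whose $u$-marginal is $\bar\Pi_N$ \cite{DDP}. We call the sampler \emph{frozen} if every $R_m$ is the identity. Computing $\hat{\mathbb L}_N$ from its definition takes $NK$ evaluations of $\varphi$, so we define the \emph{cost} of a run as $NKM$.

\subsection{Bernstein--von Mises theorem}

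Let $\Delta_N=D_N^{-1}\p_\theta\log\mathbb L_N(\tz)$. The theorem of \cite{JKM} states that the total variation distance between $\bar\Pi_N$ and $\Gamma_N=N_p(I^{-1}\Delta_N,I^{-1})$ tends to zero in probability. Put $\bar V_n=\max_kV_{n,k}$ and
\[
L_N=\Big(\frac{N^{1-\beta/4}}K\Big)^{2/\beta},\qquad
B_N=B_N(V)=\Big(0,\ \frac1{\sqrt N}\sum_{n=1}^N\frac{\ep_n^2}{\bar V_n}\,\p_\gamma\log c_{n-1}(\gamma_0)\Big).
\]

\begin{theorem}\label{thm:bvm}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(i)] We have $B_N=O_p(L_N)$. If $L_N$ is bounded, then
\[
\big\|\hat\Pi_N-N_p\big(I^{-1}(\Delta_N+B_N),I^{-1}\big)\big\|_{\rm TV}\cip0 .
\]
\item[(ii)] Let Assumption \ref{A4} hold as well. Then $\|\hat\Pi_N-\bar\Pi_N\|_{\rm TV}\cip0$ if and only if $K/N^{1-\beta/4}\to\infty$. If $K/N^{1-\beta/4}\to0$, then $\hat\Pi_N(A)\cip0$ for every bounded Borel set $A$.
\end{enumerate}
\end{theorem}

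The proof is in Appendix \ref{app:bvm}.

\section{Large sample properties of the samplers}\label{sec:mcmc}

\subsection{Local consistency and Wasserstein error}

Let $F_M=M^{-1}\sum_{m=0}^{M-1}\delta_{u_m}$, and let $\|\cdot\|_{\rm BL}$ be the bounded Lipschitz norm. The following is the notion used in \cite{JKM,Kam}.

\begin{definition}
A sampler is locally consistent if, when $u_0\sim\bar\Pi_N$, we have $\|F_{M_N}-\bar\Pi_N\|_{\rm BL}\cip0$ for every sequence $M_N\to\infty$.
\end{definition}

For a run of given length we use the quadratic Wasserstein distance $\mathcal W_2$, which also controls the estimates of the posterior mean and covariance. Define
\[
\Err(M)=\E\big[\mathcal W_2(F_M,\bar\Pi_N)^2\,\big|\,X,u_0,V^{(0)}\big]^{1/2}.
\]
Both criteria concern the parameter only. Neither requires the latent variables to reach equilibrium.

\subsection{Main results}

\begin{theorem}[Local consistency]\label{thm:lc}
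Let Assumptions \ref{A1}--\ref{A3} hold and let $u_0\sim\bar\Pi_N$.
\begin{enumerate}
\item[(i)] If $K/N^{1-\beta/4}\to\infty$, the frozen sampler is locally consistent, and $\Err(M_N)\cip0$ for every $M_N\to\infty$.
\item[(ii)] If $K/N^{1-\beta/4}\to0$ and Assumption \ref{A4} holds, no choice of kernels satisfying \eqref{inv} makes Algorithm \ref{alg} locally consistent.
\end{enumerate}
\end{theorem}

This leaves open whether a long run with small $K$ could be cheaper. The next theorem excludes that. Let $\bar m_N$ be the mean of $\bar\Pi_N$ and put $\mathsf n=\Sigma^{-1}\ee/|\Sigma^{-1}\ee|$.

\begin{theorem}[Lower bound]\label{thm:lb}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $K=K_N$ and $M=M_N$ satisfy
\begin{equation}\label{range}
K\,(M/N)^{1-\beta/4}\to0 .
\end{equation}
Then for all kernels satisfying \eqref{inv} and every starting point $u_0=O_p(1)$, Algorithm \ref{alg} has
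\[
\Err(M)\ge\mathsf n[u_0-\bar m_N]-o_p(1).
\]
In particular, if $u_0\sim\bar\Pi_N$, then $\Err(M)$ does not tend to zero in probability.
\end{theorem}

Thus an initial error in the direction $\mathsf n$ is not reduced at all in the range \eqref{range}.

\begin{corollary}[Optimal cost]\label{cor}
Let Assumptions \ref{A1}--\ref{A4} hold, let $u_0\sim\bar\Pi_N$, and let $(C_N)$ be a positive sequence. The following are equivalent.
\begin{enumerate}
\item[(a)] There are $K_N$, $M_N$ and kernels satisfying \eqref{inv} such that $NK_NM_N\le C_N$ for large $N$ and Algorithm \ref{alg} has $\Err(M_N)\cip0$.
\item[(b)] $C_N/N^{2-\beta/4}\to\infty$.
\end{enumerate}
\end{corollary}

Theorem \ref{thm:lc} is proved in Appendix \ref{app:lc}, and the other two results in Appendix \ref{app:lb}.

\section{Examples}\label{sec:ex}

\subsection{Refreshment kernels}

The variant in \cite{JKM} has $K=1$ and proposes
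\[
\tilde V_n=\rho^{2/\beta}V_n+(1-\rho)^{2/\beta}\xi_n,\qquad \xi_n\sim F_\beta .
\]
This kernel satisfies \eqref{inv}. The ratio displayed in \cite{JKM} formally contains the unavailable density of $F_\beta$. We read it as the usual pseudo-marginal ratio, without that factor. Under Assumptions \ref{A1}--\ref{A4}, with the variances initialized from $F_\beta$, this sampler is not locally consistent for any sequence $\rho_N\in[0,1]$. Its Wasserstein error does not vanish for any $M=o(N)$, that is, at any cost $o(N^2)$.

For the independent design, the class also contains the Gaussian autoregression of \cite{DDP}, applied through the quantile transform. For both designs it contains independent refreshment, the block updates of \cite{TKQV}, and rules that refresh the rows with large residuals more often.

The upper bound can be attained by an exact, irreducible sampler. Redraw the whole array with probability $1/(N^2M)$ at each proposal, and keep it otherwise. This run agrees with the frozen run with probability at least $1-N^{-2}$. Since $\U$ has diameter $O(\sqrt N)$, the value of $\Err(M)^2$ changes by $O(1/N)$.

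\subsection{Unequal numbers of draws}

The lower bound needs the number of draws to be the same for all increments. Giving more draws to large residuals avoids it.

\begin{proposition}\label{prop:uneq}
Let Assumptions \ref{A1}--\ref{A3} hold. Fix $\eta>0$ and any $\theta_1\in\Theta$, and use $\lceil N^{1/2+\eta}(1+\ep_n(\theta_1)^2)^{\beta/2}\rceil$ draws for increment $n$. The total number of draws is $O_p(N^{3/2+\eta}\log N)$, and the conclusions of Theorem \ref{thm:lc}(i) hold.
\end{proposition}

The proof ends Appendix \ref{app:lc}. We make no claim about other importance laws, other parameter proposals, or latent variables initialized from their conditional law by rejection. We also do not claim that \eqref{range} is the full range of failure for each $K$. The sharpness in Corollary \ref{cor} concerns the total cost.

\appendix

\section{Proof of the Bernstein--von Mises theorem}\label{app:bvm}

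\subsection{Preliminary estimates}

All our conclusions hold in probability, and Assumption \ref{A2} is used only path by path. By localizing on $\{\sup_{t\le T}|X_t|\le b\}$, $b\to\infty$, we may therefore assume that the functions listed in Assumption \ref{A1} are bounded. Constants in $\lesssim$ and $\asymp$ do not depend on $N,K,n$ or $\theta$. All arguments apply along subsequences. We write $\br x=(1+x^2)^{1/2}$, and $\E_X,\pr_X$ for conditioning on $X$.

We use these standard facts on stable laws \cite[Section 14]{Sato}. The density $\phi_\beta$ satisfies $\phi_\beta(x)\asymp\br x^{-1-\beta}$. The law $F_\beta$ has all negative moments, its density is $\lesssim v^{-1-\beta/2}$, and $F_\beta((v,\infty))\asymp v^{-\beta/2}$ for $v\ge1$. For both designs it follows that
\begin{equation}\label{rows}
\mathrm{Var}\Big(\frac1K\sum_kf(V_{n,k})\Big)\le\frac1K\int f^2\dif F_\beta,\quad
\pr(\bar V_n>v)\lesssim Kv^{-\beta/2},\quad \E\bar V_n^{-1}\lesssim K^{-2/\beta}.
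\end{equation}
The first two bounds hold because the entries of a row are independent and their laws average to $F_\beta$. For the third, independent draws give
\[
\E\bar V_n^{-1}\le\int_0^1\exp(-c_1Kt^{\beta/2})\dif t+F_\beta((0,1])^{K-1}\E V_{n,1}^{-1}
\]
for some $c_1>0$. Stratified draws give $\bar V_n\ge F_\beta^{-1}(1-1/K)$ when $K\ge2$.

We also use the inequality of \cite{GiM,RW}: for bounded predictable $H$ and $x>0$,
\begin{equation}\label{weak}
\pr\Big(\Big|\int_s^tH\dif J\Big|>x\Big)\lesssim x^{-\beta}\,\E\int_s^t|H_v|^\beta\dif v .
\end{equation}
Put $z_n=h^{-1/\beta}(J_{nh}-J_{(n-1)h})$, $q_n=1\wedge(\br{\ep_n}^\beta/K)$ and $\bar q=\sum_nq_n$.

\begin{lemma}\label{lem:data}
\begin{enumerate}
\item[(a)] $\sum_n|\ep_n-z_n|=o_p(\sqrt N)$.
\item[(b)] $\bar q=O_p(N\log(2K)/K)$, $\sum_n\br{\ep_n}^2=O_p(N^{2/\beta})$ and $\sum_n\br{\ep_n}^\beta=O_p(N\log N)$.
\item[(c)] $N^{1/\beta}/\max_n|\ep_n|=O_p(1)$. If $x_N\to\infty$ and $Nx_N^{-\beta}\to\infty$, then $\#\{n:|\ep_n|>x_N\}\gtrsim Nx_N^{-\beta}$ with probability tending to one.
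\end{enumerate}
\end{lemma}

\begin{proof}
For $|t-s|\le h$, \eqref{weak} and the bounded drift give $\pr(|X_t-X_s|>x)\lesssim hx^{-\beta}$. Hence $\E[1\wedge|X_t-X_s|^\beta]\lesssim N^{-1}\log N$. With all coefficients evaluated at $\tz$,
\[
h^{1/\beta}c_{n-1}(\ep_n-z_n)=\int_{(n-1)h}^{nh}\{a(X_t)-a_{n-1}\}\dif t+\int_{(n-1)h}^{nh}\{c(X_{t-})-c_{n-1}\}\dif J_t .
\]
Apply the inequalities of Markov and Jensen with exponent $\beta$ to the first integral, and \eqref{weak} to the second. This yields
\begin{equation}\label{epsz}
\pr(|\ep_n-z_n|>x)\lesssim x^{-\beta}N^{-1}\log N\qquad(x>0).
\end{equation}
So $\E|\ep_n-z_n|\lesssim(N^{-1}\log N)^{1/\beta}$, which gives (a). Also $\pr(\br{\ep_n}>x)\lesssim x^{-\beta}$. Integrating this tail gives (b), where the last two sums are first truncated at $\br{\ep_n}\le AN^{1/\beta}$ with $A$ large.

Both assertions of (c) hold for the independent stable variables $z_n$. The first transfers to $\ep_n$ by (a). For the second, subtract $\#\{n:|\ep_n-z_n|>x_N\}=o_p(Nx_N^{-\beta})$ from $\#\{n:|z_n|>2x_N\}$.
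\end{proof}

The next device is standard in quasi-likelihood analysis; see \cite{Yos}.

\begin{lemma}\label{lem:sob}
Let $\xi_n(\theta)$ be martingale differences that are $C^1$ in $\theta$, with $|\xi_n|+|\p_\theta\xi_n|\lesssim1$. Suppose that, for each $\theta$, the conditional second moments of $|\xi_n|+|\p_\theta\xi_n|$ sum to at most a constant $\sigma^2$. Then the H\"older norm satisfies $\E\|\sum_n\xi_n\|_{C^{1/2}(\Theta)}\lesssim1+\sigma$.
\end{lemma}

\begin{proof}
By the Burkholder--Rosenthal inequality, the sum and its derivative have $L^{2p}$ norm $\lesssim1+\sigma$ at each $\theta$. Integrate over $\Theta$ and use the embedding $W^{1,2p}(\Theta)\subset C^{1/2}(\Theta)$.
\end{proof}

It is convenient to use the coordinate $y=\operatorname{arsinh}x$, for which $\p_y=\br x\p_x$. For $j\le3$ and $i=1,2$,
\begin{equation}\label{mom}
\int|\br x^j\p_x^j\varphi(x;v)|^iF_\beta(\dif v)\lesssim\br x^{-i-\beta}.
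\end{equation}
Indeed, $|\p_x^j\varphi|\lesssim v^{-(j+1)/2}e^{-x^2/(4v)}$. For $|x|\le1$ use the negative moments of $F_\beta$. For $|x|>1$ use the bound on its density and substitute $v=x^2w$.

The case $i=1$ gives $|\p_x^j\phi_\beta|\lesssim\br x^{-j}\phi_\beta$. So $\br x^j\p_x^j\log\phi_\beta$ and $\p_y^j\log\phi_\beta$ are bounded for $1\le j\le3$. The case $i=2$ then gives
\begin{equation}\label{weight}
\int\big|\p_y^j\{\varphi(x;v)/\phi_\beta(x)\}\big|^2F_\beta(\dif v)\lesssim\br x^\beta\qquad(j\le3).
\end{equation}

\subsection{The quasi-likelihood}

Let $\Z(u)=\mathbb L_N(\theta_u)/\mathbb L_N(\tz)$. The local part of the next lemma is known \cite{JKM,Mas}. We include a proof because we also need the global bound.

\begin{lemma}\label{lem:Z}
We have $\Delta_N=O_p(1)$, and $\log\Z(u)=\Delta_N[u]-\frac12I[u,u]+o_p(1)$ uniformly on bounded sets. There are random variables $\lambda>0$ and $A_N=O_p(1)$ such that, with probability tending to one, $\log\Z(u)\le A_N|u|-\lambda|u|^2$ for all $u\in\U$.
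\end{lemma}

\begin{proof}
Write $\ep_n(\theta)=e^{s_n}\ep_n+t_n$, where
\[
s_n=\log\frac{c_{n-1}(\gamma_0)}{c_{n-1}(\gamma)},\qquad
t_n=h^{1-1/\beta}\,\frac{a_{n-1}(\alpha_0)-a_{n-1}(\alpha)}{c_{n-1}(\gamma)} .
\]
Then $\log\Z=\sum_ng(\ep_n;s_n,t_n)$ with $g(x;s,t)=s+\log\phi_\beta(e^sx+t)-\log\phi_\beta(x)$. For bounded $(s,t)$, the first three $(s,t)$-derivatives of $g$ are bounded, and the first is Lipschitz in $x$.

The Kullback--Leibler divergence $\kappa(s,t)=-\E g(z_1;s,t)$ vanishes only at the origin, where its Hessian is $\mathrm{diag}(C_\gamma,C_\alpha)$. Hence $\kappa\gtrsim s^2+t^2$ on bounded sets. Put $\mathbb Y_N(u)=\sum_n\kappa(s_n,t_n)$. Taylor's formula and Riemann approximation give $\mathbb Y_N(u)\to\frac12I[u,u]$ locally uniformly, almost surely.

For $\gamma=\gamma_0+\rho v$ with $|v|=1$ and $\rho>0$,
\[
\frac1{N\rho^2}\sum_ns_n^2=\frac1N\sum_n\Big(\int_0^1\p_\gamma\log c_{n-1}(\gamma_0+t\rho v)[v]\dif t\Big)^2 .
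\]
The right side converges almost surely, uniformly on the compact set of $(\rho,v)$ with $\rho\ge0$ and $\gamma\in\overline\Theta_\gamma$. The limit is continuous, and positive by Assumption \ref{A2}. The same argument applies to $a$. Therefore $\mathbb Y_N(u)\ge\lambda|u|^2$ on $\U$ for all large $N$, almost surely.

By Lemma \ref{lem:data}(a), uniformly in $u$,
\[
\p_u(\log\Z+\mathbb Y_N)(u)=S_N(\theta_u)+o_p(1),\qquad
S_N=D_N^{-1}\p_\theta\sum_n\{g(z_n;s_n,t_n)+\kappa(s_n,t_n)\}.
\]
Lemma \ref{lem:sob} applies to $\sqrt NS_N$ with $\sigma^2\lesssim N$, so $\|S_N\|_{C^{1/2}(\Theta)}=O_p(1)$. Taking $u=0$ shows that $\Delta_N=S_N(\tz)+o_p(1)$. Integration along the segment from $0$ to $u$ proves both assertions.
\end{proof}

\subsection{The simulation error}

Put $y_n(\theta)=\operatorname{arsinh}\ep_n(\theta)$ and
\[
w_n(\theta)=\sqrt ND_N^{-1}\p_\theta y_n(\theta)
=-\frac1{\br{\ep_n(\theta)}}\Big(\frac{\p_\alpha a_{n-1}(\alpha)}{c_{n-1}(\gamma)},\ \ep_n(\theta)\,\p_\gamma\log c_{n-1}(\gamma)\Big).
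\]
The functions $w_n$, $\p_\theta y_n$ and $\p_\theta w_n$ are bounded. In particular,
\begin{equation}\label{ylip}
|y_n(\theta_u)-y_n(\tz)|\lesssim|u|/\sqrt N .
\end{equation}
So $y_n(\Theta)$ lies in an interval $\mathcal I_n$ of fixed length centred at $y_n(\tz)$, and $\br x\asymp\br{\ep_n}$ on this interval.

Regard $\varrho_n=\hat\phi_n/\phi_\beta$ and $\psi_n=\log\varrho_n$ as functions of $y$. Let
\[
\zeta_n=\max_{j\le2}\sup_{\mathcal I_n}|(\varrho_n-1)^{(j)}|,\qquad \chi_n=1\{\zeta_n\le1/2\}.
\]
We call row $n$ \emph{regular} if $\chi_n=1$.

\begin{lemma}\label{lem:row}
We have $\pr_X(\chi_n=0)+\E_X[\chi_n\zeta_n^2]\lesssim q_n$. For $y\in\mathcal I_n$,
\[
\chi_n|\psi_n^{(j)}(y)|\lesssim\chi_n\zeta_n\quad(j\le2),\qquad
|\E_X[\chi_n\psi_n^{(j)}(y)]|\lesssim q_n\quad(j\le1).
\]
\end{lemma}

\begin{proof}
Each $(\varrho_n-1)^{(j)}(y)$ is centred. The one-dimensional Sobolev inequality, \eqref{rows} and \eqref{weight} give
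\[
\E_X\zeta_n^2\lesssim\sum_{j\le3}\int_{\mathcal I_n}\E_X|(\varrho_n-1)^{(j)}|^2\dif y\lesssim\br{\ep_n}^\beta/K .
\]
This proves the first assertion. The second holds since $\varrho_n\ge1/2$ on a regular row. For $j\le1$ we have $|\chi_n\psi_n^{(j)}-(\varrho_n-1)^{(j)}|\lesssim\zeta_n^2$. This follows from Taylor's formula if $\chi_n=1$, and from $\zeta_n\le2\zeta_n^2$ otherwise. Take expectations, and note also that $\chi_n\psi_n^{(j)}$ is bounded.
\end{proof}

Define $G_N(u)=\log\{\hat{\mathbb L}_N(\theta_u|V)/\mathbb L_N(\theta_u)\}$ and $Q_N(\theta)=\sum_n\ep_n(\theta)^2/\bar V_n$.

\begin{proposition}\label{prop:exp}
Let $V\sim\mu_N$ be independent of $X$. For every sequence $K_N$ and every $A>0$,
\begin{align}
G_N(0)&=-\tfrac12Q_N(\tz)+o_p\big(\sqrt N(1+L_N)\big),\label{E1}\\
\sup_{u\in\U}|\p_uG_N(u)|&=O_p(1+L_N),\qquad
\sup_{|u|\le A}|\p_uG_N(u)-B_N|=o_p(1+L_N).\label{E2}
\end{align}
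Moreover $B_N=O_p(L_N)$. Under Assumption \ref{A4},
\begin{equation}\label{E3}
B_N[\ee]=Q_N(\tz)/\sqrt N,\qquad L_N/B_N[\ee]=O_p(1).
\end{equation}
\end{proposition}

\begin{proof}
Let $\omega_n(x)=\log\hat\phi_n(x)+x^2/(2\bar V_n)$ and
\[
\mathcal E(u)=G_N(u)+\tfrac12Q_N(\theta_u)=\sum_n(\omega_n-\log\phi_\beta)(\ep_n(\theta_u)).
\]
We first show that, for every $\varepsilon>0$,
\begin{equation}\label{rem}
|\mathcal E(0)|+\sqrt N\sup_{\U}|\p_u\mathcal E|=O_p\big(1+(NK)^\varepsilon\bar q\big).
\end{equation}

\emph{Irregular rows.} There are $O_p(\bar q)$ of them. Put $\underline V_n=\min_kV_{n,k}$ and $s=x^2/2$. Then
\[
\omega_n=\log\frac1K\sum_k(2\pi V_{n,k})^{-1/2}\exp\{-s(V_{n,k}^{-1}-\bar V_n^{-1})\}.
\]
As a function of $s\ge0$ this is convex and non-increasing, with $|\p_s\omega_n|\le1/\underline V_n$. Its values lie between $-\log K-\frac12\log(2\pi\bar V_n)$ and $-\frac12\log(2\pi\underline V_n)$. By convexity, $s|\p_s\omega_n|$ is at most the difference of these two numbers. Since $|\p_y\omega_n|\le(1+2s)|\p_s\omega_n|$,
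\[
\max_n\sup_x(|\omega_n|+|\p_y\omega_n|)\lesssim1+\log K+\max_{n,k}(|\log V_{n,k}|+V_{n,k}^{-1})=O_p((NK)^\varepsilon).
\]
The last step holds because $\log v$ and $1/v$ have all moments under $F_\beta$. Also $\p_y\log\phi_\beta$ is bounded and $\max_n|\log\phi_\beta(\ep_n)|=O_p(\log N)$. So these rows satisfy \eqref{rem}.

\emph{Regular rows.} Here we write the summand as $\psi_n(y)+x^2/(2\bar V_n)$. The second term and its $y$-derivative are at most $|x|\br x/\bar V_n$ in absolute value. The quantity $-\p_x\log\hat\phi_n(x)$ is a weighted mean of the numbers $x/V_{n,k}$. Hence on $\mathcal I_n$,
\[
|x|\br x/\bar V_n\le|\p_y\log\hat\phi_n|\le|\psi_n'|+|\p_y\log\phi_\beta|\lesssim1 .
\]
The second terms therefore contribute $\lesssim\sum_n1\wedge(\br{\ep_n}^2/\bar V_n)$ to the left side of \eqref{rem}. By \eqref{rows}, this has conditional mean $\lesssim\sum_nq_n^{2/\beta}\le\bar q$.

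By Lemma \ref{lem:row}, $\sum_n\chi_n\psi_n(y_n(\tz))$ has conditional mean and variance $O(\bar q)$. The sum $\sum_n\chi_n\psi_n'(y_n(\theta))w_n(\theta)$ has conditional mean $O(\bar q)$, uniformly in $\theta$. After centring, its supremum is $O_p(1+\sqrt{\bar q})$, by Lemma \ref{lem:sob} applied given $X$. This proves \eqref{rem}.

\emph{Conclusion.} Write $K=\vartheta N^{1-\beta/4}$, so that $L_N=\vartheta^{-2/\beta}$. For small $\varepsilon>0$,
\[
(NK)^\varepsilon N/K\le N^{\beta/4+2\varepsilon}\vartheta^{\varepsilon-1}\le N^{\beta/4+2\varepsilon}(1+L_N).
\]
Since $\beta<2$, Lemma \ref{lem:data}(b) shows that \eqref{rem} is $o_p(\sqrt N(1+L_N))$. This gives \eqref{E1}. Next, at $\theta=\theta_u$,
\[
-\tfrac12\p_uQ_N(\theta_u)=\frac1{\sqrt N}\sum_n\frac1{\bar V_n}\Big(\ep_n(\theta)\frac{\p_\alpha a_{n-1}(\alpha)}{c_{n-1}(\gamma)},\ \ep_n(\theta)^2\p_\gamma\log c_{n-1}(\gamma)\Big).
\]
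This is uniformly $\lesssim N^{-1/2}\sum_n\br{\ep_n}^2/\bar V_n=O_p(L_N)$, by \eqref{rows} and Lemma \ref{lem:data}(b). The first block is uniformly $o_p(L_N)$, because Cauchy--Schwarz gives $\sum_n\br{\ep_n}=O_p(N^{1/2+1/\beta})=o_p(N^{2/\beta})$. For $|u|\le A$, the second block differs from that of $B_N$ by $O_p(L_N/\sqrt N)$, by \eqref{ylip}. This proves \eqref{E2} and the bound on $B_N$.

The identity in \eqref{E3} is Assumption \ref{A4}. If $n^*$ maximizes $|\ep_n|$, then $Q_N(\tz)\ge\ep_{n^*}^2/\bar V_{n^*}$, and $\bar V_{n^*}=O_p(K^{2/\beta})$ by independence and \eqref{rows}. Lemma \ref{lem:data}(c) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bvm}}

Let $L_N$ be bounded. By Lemma \ref{lem:Z} and \eqref{E2}, $\log\{\hat p_N(u|V)/\hat p_N(0|V)\}$ equals $(\Delta_N+B_N)[u]-\frac12I[u,u]+o_p(1)$ on bounded sets. With probability tending to one it is at most $O_p(1)|u|-\lambda|u|^2$ everywhere. Consequently,
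\begin{equation}\label{L1}
\int(1+|u|^4)\left|\frac{\hat p_N(u|V)}{\hat p_N(0|V)}-e^{(\Delta_N+B_N)[u]-I[u,u]/2}\right|\dif u\cip0 .
\end{equation}
The integral of the exponential is at least $(2\pi)^{p/2}(\det I)^{-1/2}$, so normalization gives (i). It also shows that $\hat\Pi_N$ has fourth moment $O_p(1)$. The same argument without $G_N$ gives this moment bound for $\bar\Pi_N$, together with
\begin{equation}\label{bvm0}
\|\bar\Pi_N-\Gamma_N\|_{\rm TV}\cip0,\qquad \bar m_N-I^{-1}\Delta_N\cip0 .
\end{equation}

For (ii), if $L_N\to0$ then $B_N\cip0$ and the two posteriors merge. Otherwise pass to a subsequence on which $L_N\to L\in(0,\infty]$. If $L<\infty$, then $1/|B_N|=O_p(1)$ by \eqref{E3}, and the two Gaussian approximations stay apart. If $L=\infty$, Lemma \ref{lem:Z} and \eqref{E2} give, uniformly on bounded sets,
\begin{equation}\label{lin}
\log\hat p_N(u|V)=\log\hat p_N(0|V)+B_N[u]+o_p(L_N).
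\end{equation}
By \eqref{E3}, $\sup_{u\in A}\hat p_N(u|V)/\hat p_N(u+\ee|V)\cip0$ for bounded $A$. This supremum bounds $\hat\Pi_N(A)$. As $\bar\Pi_N$ is tight in probability, the posteriors do not merge. \qed

\section{Proofs for local consistency}\label{app:lc}

\subsection{Proof of Theorem \ref{thm:lc}(i)}

We use the blocking argument of \cite{Kam}. Given $(X,V^{(0)})$, the frozen sampler is a random walk Metropolis chain with target $\hat\Pi_N$. The laws $\hat\Pi_N$, $\bar\Pi_N$ and $\Gamma_N$ are within $o_p(1)$ of each other in total variation. We may therefore take $u_0\sim\hat\Pi_N$, which makes the chain stationary.

For a stationary chain with target density $f$, the law of $(u_0,u_1)$ has first marginal $f$. Off the diagonal, its density is the proposal density times $\min\{f(u_0),f(u_1)\}$. This law is thus Lipschitz in $f$ for total variation. By induction, for fixed $k$, the conditional law of $(u_0,\dots,u_{k-1})$ is within $o_p(1)$ of that of the stationary chain with target $\Gamma_N$.

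For the latter chain, the conditional mean of $\|F_k-\Gamma_N\|_{\rm BL}$ is a function $d_k(I)$ of $I$ alone, by translation invariance. The ergodic theorem gives $d_k(I)\to0$. Cutting the run into blocks of length $k$, we obtain
\[
\E\big[\|F_M-\bar\Pi_N\|_{\rm BL}\,\big|\,X,V^{(0)}\big]\le d_k(I)+2k/M+o_p(1).
\]
Letting $N\to\infty$ and then $k\to\infty$ proves local consistency.

By stationarity and \eqref{L1}, the fourth moment of $F_M$ has conditional mean $O_p(1)$. The laws with fourth moment at most a given constant form a $\mathcal W_2$-compact set, on which the two distances are uniformly equivalent. Hence $\mathcal W_2(F_M,\bar\Pi_N)\cip0$. Its fourth power has conditional mean $O_p(1)$, so its square has conditional mean $o_p(1)$. Markov's inequality permits further conditioning on $u_0$. \qed

\subsection{Proof of Theorem \ref{thm:lc}(ii)}

The following elementary lemma is our only use of \eqref{inv}. It is similar in spirit to the counting of comparison outcomes in lower bounds for evolutionary algorithms \cite{TG}.

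\begin{lemma}\label{lem:dom}
Given $(X,u_0)$, the laws of $V^{(m)}$ and $\tilde V^{(m)}$ are at most $2^m\mu_N$ and $2^{m-1}\mu_N$, respectively.
\end{lemma}

\begin{proof}
The law of $V^{(0)}$ is $\mu_N$. If that of $V^{(m-1)}$ is at most $2^{m-1}\mu_N$, so is that of $\tilde V^{(m)}$, by \eqref{inv}. The array $V^{(m)}$ is one of these two.
\end{proof}

Now let $L_N\to\infty$. Run a second chain $(u_m')$ from $u_0'=u_0+\ee$, which lies in $\U$ with probability tending to one. Use the same $V^{(0)}$, $W_m$ and $U_m$, and the same $\tilde V^{(m)}$ as long as all decisions have agreed. We claim that, for fixed $m$, the first $m$ decisions agree with probability tending to one.

Suppose that the first $m-1$ agree. Put $V=V^{(m-1)}$, $\tilde V=\tilde V^{(m)}$, $B=B_N(V)$ and $\tilde B=B_N(\tilde V)$. By Lemma \ref{lem:dom}, the estimates \eqref{E1}, \eqref{E3} and \eqref{lin} hold for both arrays. The first chain accepts when
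\[
\Lambda:=\log\hat p_N(u_{m-1}+W_m|\tilde V)-\log\hat p_N(u_{m-1}|V)-\log U_m\ge0 .
\]
Define $\Lambda'$ in the same way with $u_{m-1}+\ee$ in place of $u_{m-1}$. Since $u_{m-1}=O_p(1)$, \eqref{lin} gives
\begin{align*}
\Lambda&=\log\frac{\hat p_N(0|\tilde V)}{\hat p_N(0|V)}+(\tilde B-B)[u_{m-1}]+\tilde B[W_m]+o_p(L_N),\\
\Lambda'&=\Lambda+(\tilde B-B)[\ee]+o_p(L_N).
\end{align*}
Given $(X,u_{m-1},V,\tilde V)$, the sum of the three main terms of $\Lambda$ is Gaussian, with standard deviation $\gtrsim|\tilde B|$. Hence $L_N/|\Lambda|=O_p(1)$, by \eqref{E3}.

On the other hand, \eqref{E1} and \eqref{E3} give
\[
\Lambda=-\tfrac12\sqrt N(\tilde B-B)[\ee]+o_p(\sqrt NL_N).
\]
It follows that $\Lambda'=(1-2/\sqrt N)\Lambda+o_p(L_N)$. So $\Lambda'/\Lambda\cip1$, and the claim follows by induction.

Choose $M_N\to\infty$ so slowly that the first $M_N$ decisions agree with probability tending to one. On that event, the second empirical measure is the translate of the first by $\ee$.

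By \eqref{bvm0}, the law of $(X,u_0+\ee)$ is contiguous to that of $(X,u_0)$. Indeed, up to $o(1)$ in total variation, they differ by a fixed shift of a conditionally Gaussian variable. The rest of each run is generated from these variables by the same kernel. Local consistency would therefore make both empirical measures approach $\bar\Pi_N$. Then $\Gamma_N$ and its translate by $\ee$ would have vanishing bounded Lipschitz distance. That distance is a positive function of $I$ which does not depend on $N$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:uneq}}

Since $\br{\ep_n(\theta_1)}\asymp\br{\ep_n}$, the count follows from Lemma \ref{lem:data}(b). Given $X$, the rows are still independent, and Lemma \ref{lem:row} holds with $q_n=N^{-1/2-\eta}$. The total number of draws is polynomial in $N$ with probability tending to one. The proof of \eqref{rem} thus gives the bound $O_p(1+N^{\varepsilon+1/2-\eta})=o_p(\sqrt N)$ for $\varepsilon<\eta$. By \eqref{rows}, $\E_X\sum_n\br{\ep_n}^2/\bar V_n\lesssim\sum_nq_n^{2/\beta}=o(\sqrt N)$. Hence $\sup_{\U}|\p_uG_N|\cip0$. So \eqref{L1} holds with $B_N=0$, and the proof of Theorem \ref{thm:lc}(i) applies. \qed

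\section{Proof of the lower bound}\label{app:lb}

Lemma \ref{lem:dom} loses a factor $2^M$. We therefore need a property of the simulated likelihood that fails with exponentially small probability.

\subsection{Monotonicity in the scale direction}

For $r=r_N$, let $\mathcal A_N$ be the set of arrays $V$, depending on the data, such that
\[
\p_u\log\hat{\mathbb L}_N(\theta_u|V)[\ee]<1\quad\text{for some }u\in\U\text{ with }|u|\le r .
\]

\begin{proposition}\label{prop:ld}
Let Assumptions \ref{A1}--\ref{A4} hold and put $\delta=r/\sqrt N$. If $r\to\infty$ and $K\delta^{2-\beta/2}\to0$, then $\mu_N(\mathcal A_N)\le e^{-r^2}$ with probability tending to one.
\end{proposition}

\begin{proof}
Note that $\delta\to0$. Put $\nu=N\delta^{\beta/2}/K$, so that $\nu/r^2=(K\delta^{2-\beta/2})^{-1}\to\infty$. Let
\[
\mathcal O=\{n:\ep_n^2>K^{2/\beta}/\delta\}.
\]
By Lemma \ref{lem:data}(c), $\#\mathcal O\gtrsim\nu$ with probability tending to one.

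Define $\tau(x)=-x\p_x\log\phi_\beta(x)$ and $\tau_n(x)=-x\p_x\log\hat\phi_n(x)$. Then $\tau$ and $\p_y\tau$ are bounded, and
\[
\tau_n(x)\ge x^2/\bar V_n,\qquad \tau_n=\tau-\psi_n'(y)\tanh y .
\]
With $b_n(\gamma)=\p_\gamma\log c_{n-1}(\gamma)[\ee_\gamma]$ we have
\begin{equation}\label{score}
\sqrt N\,\p_u\log\hat{\mathbb L}_N(\theta_u|V)[\ee]=\sum_nb_n(\gamma)\{\tau_n(\ep_n(\theta_u))-1\}.
\end{equation}
In the same way, $\sum_n\{\tau(\ep_n)-1\}=\sqrt N\Delta_N[\ee]$.

We bound \eqref{score} below by a sum that does not involve $u$. Set
\[
Y_n=\ep_n^2/(2\bar V_n)\quad(n\in\mathcal O),\qquad Y_n=\chi_n\tau_n(\ep_n)\quad(n\notin\mathcal O).
\]
For $|u|\le r$, we have $b_n(\gamma)=1+O(\delta)$ and, by \eqref{ylip}, $y_n(\theta_u)=y_n(\tz)+O(\delta)$. For large $N$ this implies
\[
b_n(\gamma)\tau_n(\ep_n(\theta_u))\ge Y_n-C\delta .
\]
For $n\in\mathcal O$, this follows from $\tau_n(x)\ge x^2/\bar V_n$ and $|\ep_n|\ge1$. For other regular rows, it holds because $\tau_n$ and $\p_y\tau_n$ are bounded on $\mathcal I_n$. For the remaining rows, it holds because $\tau_n\ge0$. Since $\sqrt N\le N\delta$, we conclude that
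\begin{equation}\label{incl}
\mathcal A_N\subset\Big\{\sum_n(Y_n-1)\le CN\delta\Big\}.
\end{equation}

Given $X$, the $Y_n$ are independent under $\mu_N$. For $n\notin\mathcal O$ they are bounded, and $\E_XY_n=\tau(\ep_n)+O(q_n)$ by Lemma \ref{lem:row}. Hoeffding's lemma gives
\[
\log\E_Xe^{-\delta(Y_n-1)}\le-\delta\{\tau(\ep_n)-1\}+C\delta q_n+C\delta^2 .
\]
For $n\in\mathcal O$ we have $\delta Y_n\ge K^{2/\beta}/(2\bar V_n)$. By \eqref{rows}, this exceeds a positive constant with probability at least $1/2$. Since $\tau$ is bounded and $\delta\to0$, there is $c_2>0$ such that, for large $N$,
\[
\log\E_Xe^{-\delta(Y_n-1)}\le-\delta\{\tau(\ep_n)-1\}-c_2 .
\]
Apply the exponential Markov inequality to \eqref{incl}. As $N\delta^2=r^2$, this yields
\[
\log\mu_N(\mathcal A_N)\le-c_2\,\#\mathcal O+Cr^2+r|\Delta_N[\ee]|+C\delta\bar q .
\]
The second and third terms are $o_p(\nu)$. For the last, Lemma \ref{lem:data}(b) gives $\delta\bar q/\nu=O_p(\delta^{1-\beta/2}\log(2K))$. This tends to zero because $K\le\delta^{-2}$ for large $N$. The first term thus dominates, and $\nu/r^2\to\infty$ completes the proof.
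\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}

By \eqref{range}, we can choose $r$ with $r^2/M\to\infty$ and $K(r^2/N)^{1-\beta/4}\to0$. Proposition \ref{prop:ld} then applies. Write $\E_0$ and $\pr_0$ for conditioning on $(X,u_0,V^{(0)})$. By Lemma \ref{lem:dom},
\[
\sum_{1\le m<M}\pr_X(\tilde V^{(m)}\in\mathcal A_N)\le2^M\mu_N(\mathcal A_N)\cip0 .
\]
By Markov's inequality, the same sum with $\pr_0$ in place of $\pr_X$ is $o_p(1)$.

Define the linear form $\ell(w)=\Sigma^{-1}[\ee,w]/\Sigma^{-1}[\ee,\ee]$, a positive multiple of $\mathsf n[w]$. For $W\sim N_p(0,\Sigma)$, the variables $\ell(W)$ and $W-\ell(W)\ee$ are independent. So the reflection $W'=W-2\ell(W)\ee$ has the same law as $W$, and $\ell(W')=-\ell(W)$.

Condition on $X$, on the run up to time $m-1$, and on $\tilde V^{(m)}$. Let $\mathsf a(w)$ be the probability of accepting the increment $w$. The conditional mean of $\ell(u_m)-\ell(u_{m-1})$ is
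\begin{equation}\label{refl}
\E[\ell(W)\mathsf a(W)]=\tfrac12\E\big[\ell(W)\{\mathsf a(W)-\mathsf a(W')\}\big].
\end{equation}

Suppose that $\tilde V^{(m)}\notin\mathcal A_N$ and that $|u_{m-1}|$, $|W|$ and $|W'|$ are at most $r/2$. The two proposed points lie in the ball of radius $r$ and differ by $2\ell(W)\ee$. They have the same $\alpha$, and their $\gamma$ components lie in $\Theta_\gamma$ for large $N$, since $\delta\to0$. So either both are outside $\U$ and are rejected, or the segment joining them is in $\U$.

In the second case, $\log\hat p_N(\cdot|\tilde V^{(m)})$ increases along this segment in the direction $\ee$. Indeed, the log-likelihood has slope at least one, while the log-prior has Lipschitz constant $O(N^{-1/2})$ in that direction. In both cases the integrand on the right of \eqref{refl} is non-negative.

Markov's inequality bounds the contribution of large $u_{m-1}$, $W$ or $W'$. Hence \eqref{refl} is at least
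\[
-Cr^{-2}(1+|u_{m-1}|^2)-C\,1\{\tilde V^{(m)}\in\mathcal A_N\}.
\]
Let $\bar u$ be the mean of $F_M$. Summing these bounds and averaging over the run gives
\[
\E_0\,\mathsf n[\bar u]\ge\mathsf n[u_0]-\frac{CM}{r^2}\Big(1+\E_0\int|u|^2\dif F_M\Big)-o_p(1).
\]
We also have
\[
|\bar u-\bar m_N|\le\mathcal W_2(F_M,\bar\Pi_N),\qquad
\int|u|^2\dif F_M\le2\mathcal W_2(F_M,\bar\Pi_N)^2+2\int|u|^2\dif\bar\Pi_N .
\]
The last integral is $O_p(1)$ and $M/r^2\to0$. Therefore
\[
\Err(M)\ge\mathsf n[u_0-\bar m_N]-o_p(1)\{1+\Err(M)^2\}.
\]
On the event $\Err(M)\le|u_0-\bar m_N|$ the last term is $o_p(1)$, and off that event the asserted inequality is trivial.

Finally, let $u_0\sim\bar\Pi_N$. By \eqref{bvm0}, $\mathsf n[u_0-\bar m_N]$ converges in law to a centred mixed normal variable with positive variance $I^{-1}[\mathsf n,\mathsf n]$. So $\Err(M)$ does not tend to zero in probability. \qed

\subsection{Proof of Corollary \ref{cor}}

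Suppose that $\vartheta_N=C_N/N^{2-\beta/4}\to\infty$. Take $K=\lceil\vartheta_N^{1/3}N^{1-\beta/4}\rceil$ and $M=\lceil\vartheta_N^{1/3}\rceil$. Then $NKM\le C_N$ for large $N$, and Theorem \ref{thm:lc}(i) gives (a).

Conversely, suppose that (a) holds. Then $M_N\to\infty$. Indeed, the bounded Lipschitz distance from $\Gamma_N$ to the measures with a given finite number of atoms is a positive function of $I$ alone. If (b) failed, we would have $KM=O(N^{1-\beta/4})$ along a subsequence. There $K(M/N)^{1-\beta/4}=O(M^{-\beta/4})\to0$, and Theorem \ref{thm:lb} would contradict (a). \qed

\end{document}
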